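\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{remark}{\sc Remark}[section]
\def\cqfd{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Nonparametric estimation and change detection for a multivariate link with panel data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two $d$-dimensional processes are observed on $N$ subjects at $n$ dates. Their marginal distributions differ by a diffeomorphism of H\"older smoothness $s>2$, which need not be monotone. We determine how many dates are needed to estimate this link, or to detect a change in it, at the rates of ordinary nonparametric regression. For generic smooth marginals, $d+1$ dates give the minimax $L^2$ rate $N^{-s/(2s+d)}$, whereas $d$ dates never do. The same rate holds in $L^q$ when $n-d>qs/(2s+d)$. For $s\ge 4+d/4$, a change is detected at the minimax rate $N^{-2s/(4s+d)}$ when $n-d>6s/(2s+d)$. Both thresholds are sharp as soon as the likelihood ratios have a singular point.

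\textbf{keywords} nonparametric estimation, panel data, minimax rate, transport map
\end{abstract}

\section{Introduction}

Two populations followed over time often differ by a transformation which does not depend on the date, such as a treatment effect or a change of instrument. Boutahar, Ghattas and Pommeret \cite{bgp} model this for real valued panels by monotone links $h_t$ such that $X_t$ and $h_t(Y_t)$ have the same distribution. They propose a test for the constancy of $h_t$, regard it as a preliminary to estimating the common link, and leave the multivariate case open. A similar structure underlies the changes-in-changes model of \cite{ai}.

In dimension $d\ge2$ the quantile formula $F^{-1}\circ G$ is not available. The usual remedy is to make the link the gradient of a convex function (see \cite{tgr}). Its minimax $L^2$ rate is then $N^{-s/(2s-2+d)}$, up to logarithms \cite{hr,mbnw}. But this hypothesis does not even survive a change of unit in one coordinate, and without it one pair of smooth distributions does not determine the link. Several pairs can restore uniqueness. Shrestha and Fu \cite{sf} show this under a diversity condition. Botvinick-Greenhouse and Yang \cite{by} prove it for an open dense set of $n\ge 2d+2$ densities of class $C^1$ on a compact manifold, $n$ being so large that the likelihood ratios form an embedding. These uniqueness theorems give no rate of convergence.

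We observe $N$ i.i.d.\ subjects $(X_{i,t},Y_{i,t})_{1\le t\le n}$, where $X_{i,t},Y_{i,t}\in\R^d$, $d\ge2$, and $n$ is fixed. The dependence within a subject is arbitrary, so the panels may be independent or paired, and serially dependent. The density $g_t$ of $Y_t$ is unknown, and
\[
X_t\overset{d}{=}h(Y_t),\qquad 1\le t\le n,
\]
for an unknown diffeomorphism $h$ of smoothness $s$. We want to estimate $h$ on a closed ball $K$. Given a second window of $n$ dates, with densities $g'_t$ and link $h'$, we also want to test
\[
H_0: h=h'\qquad\text{against}\qquad H_1(\rho):\|h-h'\|_{L^2(K)}\ge\rho .
\]
The benchmark is regression on noisy pairs $(Y,h(Y)+\text{noise})$. There the optimal rates are $N^{-s/(2s+d)}$ for estimation \cite{stone} and $N^{-2s/(4s+d)}$ for testing \cite{is}.

We show that the marginal distributions alone generically give both rates, and we find the exact number of dates required. Estimation in $L^2$ requires $d+1$ dates. Testing requires more. In the range $s\ge4+d/4$ that we cover, it takes $d+2$ dates per window if $s<d$, and $d+3$ if $s\ge d$.

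The difficulty is that, with so few dates, the likelihood ratios have singularities which no small perturbation removes. For instance, let $d=2$ and let $g_1,g_2,g_3$ be the densities of $\mathcal N(e_1,I)$, $\mathcal N(e_2,\mathrm{diag}(1,2))$ and $\mathcal N(0,I)$. Up to constants the log likelihood ratios are $y_1$ and $(y_2+1)^2/4$, and they fold the plane along the line $y_2=-1$. At distance $a$ from this line, inverting them multiplies the variance by $a^{-2}$. We reduce this factor to the optimal $a^{-1}$ by also using conservation of mass along thin tubes, as the quantile formula does on the real line. In general, the effective sample size at a point is $N$ times the product of the \emph{two} smallest singular values of the Jacobian matrix of the likelihood ratios.

Section 2 defines the estimator and the test and proves the upper bounds. Section 3 constructs least favourable alternatives and proves the matching lower bounds. Section 4 discusses what remains open.

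\section{The estimator and the test statistic}

Fix $s>2$ and $L>1$, and write $p=2s+d$. The links belong to the class $\cH=\cH(s,L)$ of diffeomorphisms of $\R^d$ such that
\[
|h(0)|\le L,\qquad \|Dh\|_{C^{s-1}}\le L,\qquad \sup\|(Dh)^{-1}\|\le L .
\]
Here $\|\cdot\|_{C^a}$ is the largest of the sup norms of the derivatives of order less than $a$ and of the H\"older constant, with exponent $a-\lceil a\rceil+1$, of the highest one. Matrices carry the operator norm.

As in \cite{by}, we use the ratio map
\[
r=(g_1/g_n,\dots,g_{n-1}/g_n).
\]
Let $\lambda_1\ge\dots\ge\lambda_d$ be the square roots of the eigenvalues of $Dr^\top Dr$. For $b>0$ put
\[
\sigma=\lambda_d,\qquad \mu=\lambda_{d-1},\qquad \sigma_b=\sigma(y)\vee b,\qquad \mu_b=\mu(y)\vee b .
\]
A point where $\sigma=0$ is called \emph{singular}.

Let $\tilde h\in\cH$ be a preliminary estimator and $\delta=\tilde h^{-1}\circ h-\id$. For functions $u_t:\R^d\to\R^d$, the mean of $\sum_t\{u_t(\tilde h^{-1}(X_t))-u_t(Y_t)\}$ equals $\int\sum_tg_t\,Du_t\,\delta$ to first order. We therefore solve
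\begin{equation}\label{dual}
\sum_{t=1}^n g_t\,Du_t=w\,I_d ,
\end{equation}
where $w$ is a kernel of bandwidth $b$ for the point $y$, and we set
\begin{equation}\label{est}
\widehat h_b(y)=\tilde h(y)+D\tilde h(y)\,\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\sum_{t=1}^n\big\{u_t(\tilde h^{-1}(X_{i,t}))-u_t(Y_{i,t})\big\}.
\end{equation}
The subjects are split into a fixed number of blocks $\mathcal B$ of size proportional to $N$, and each step uses a new block. The solution of (\ref{dual}) is specified in Lemma \ref{ltube}. It is computed, as are $\sigma$ and $\mu$, from an estimator $\widehat g$ of $g$. Lemma \ref{lpilot} provides $\widehat g$ and $\tilde h$.

The estimator $\widehat h(y)$ is $\widehat h_b(y)$, projected on the ball of centre $0$ and radius $L(1+|y|)$, where $b=b(y)$ solves
\begin{equation}\label{best}
Nb^p\sigma_b\mu_b=1 .
\end{equation}
For the test we use instead the solution $b=b(y)$ of
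\begin{equation}\label{btest}
(b/b_N)^p\sigma_b^3\mu_b=1,\qquad b_N=N^{-2/(4s+d)} .
\end{equation}
Let $Z_1$ and $Z_2$ be the differences between the estimators (\ref{est}) of the two windows, computed from two different blocks with the same preliminary estimators. The test statistic is
\[
S_N=\int_K Z_1(y)\cdot Z_2(y)\,dy .
\]

The upper bounds hold near any $g^0=(g^0_1,\dots,g^0_n)$ with the following properties.
\begin{itemize}
\item Assumption 1. The densities are positive and $C^\infty$ on $\R^d$.
\item Assumption 2. The identity is the only $C^1$ diffeomorphism which preserves all $n$ distributions.
\item Assumption 3. The map $y\mapsto Dr(y)$ is transverse to each manifold of matrices of given rank.
\end{itemize}
A \emph{neighbourhood} $\cG$ of $g^0$ consists of all $n$-tuples of densities whose derivatives up to some finite order are within some $\eta>0$ of those of $g^0$ on some ball. Nothing is required outside that ball.

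\begin{remark}
Assumption 2 is identifiability, and Assumption 3 is the standard first order genericity condition of singularity theory \cite{gg}. Both are generic when $n\ge d+1$ (Lemma \ref{lgen}). In particular they hold for Gaussian marginals with arbitrary nonsingular covariances and almost all means.
\end{remark}

\begin{theorem}\label{test}
Let $n\ge d+1$, let $g^0$ satisfy Assumptions 1--3, and let $q\ge1$ and $\alpha=qs/(2s+d)$. There are a neighbourhood $\cG$ of $g^0$ and a constant $C$ such that, for all $g\in\cG$ and all $y\in K$ which are not singular for $g$,
\begin{equation}\label{point}
\limsup_{N\to\infty}N^{\alpha}\sup_{h\in\cH}\E|\widehat h(y)-h(y)|^q\le C\{\sigma(y)\mu(y)\}^{-\alpha}.
\end{equation}
If $n-d>\alpha$, or if $g^0$ has no singular point in $K$, then
\begin{equation}\label{glob}
\sup_{g\in\cG}\sup_{h\in\cH}\E\int_K|\widehat h-h|^q\le CN^{-\alpha}.
\end{equation}
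In particular (\ref{glob}) holds with $q=2$ for every $n\ge d+1$.
\end{theorem}

\begin{theorem}\label{ttest}
Let $s\ge4+d/4$ and $\rho_N=N^{-2s/(4s+d)}$. Let the densities of both windows satisfy Assumptions 1--3, with $n\ge d+1$. Suppose that $n-d>6s/(2s+d)$, or that neither window has a singular point in $K$. Then there is a constant $C$ such that, for all large $A$, the test rejecting when $S_N>A^2\rho_N^2/8$ has error probabilities at most $CA^{-2}+o(1)$ under $H_0$ and under $H_1(A\rho_N)$. This holds uniformly over $h,h'\in\cH$ and over neighbourhoods of the densities.
\end{theorem}

\begin{remark}
All bounds are uniform in the dependence within a subject. A single change at an unknown date, with at least $n$ dates on each side, is detected by comparing the first $n$ dates with the last $n$.
\end{remark}

The proofs rest on five lemmas. They borrow some classical ideas: Le Cam's one-step correction, Newton iteration with smoothing \cite{moser}, and local bandwidths for degenerate designs \cite{gai}. The explicit solvability of generic underdetermined systems such as (\ref{dual}) is a principle of Gromov \cite[Section 2.3.8]{gromov}. Here we need a solution whose $L^2$ norm has the smallest possible order.

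\begin{lemma}\label{lgen}
Let $n\ge d+1$ and let $g$ satisfy Assumption 1. Let $\phi:\R^d\to\R^d$ be smooth and injective, with invertible differential and $\int e^{\theta\cdot\phi}g_t<\infty$ for all $\theta$ and $t$. (The coordinatewise arctangent always qualifies.) Then, for Lebesgue almost all $(\theta_1,\dots,\theta_n)$, the densities proportional to $e^{\theta_t\cdot\phi}g_t$ satisfy Assumptions 2 and 3.
\end{lemma}

\paragraph{Proof} Let $\Theta$ be the matrix with rows $\theta_t-\theta_n$, $t<n$. Tilting adds $\Theta D\phi$ to $D\log r$, and the result is a submersion as a function of $\Theta$. By the parametric transversality theorem \cite[Chapter 2]{gp}, it is transverse to all the rank manifolds for almost all $\Theta$. Multiplication by the invertible matrix function $\mathrm{diag}(r)$ preserves this property. This gives Assumption 3.

From now on $g$ and $r$ are the tilted ones. Let $\bar r=(r_1,\dots,r_d)$ and $\Lambda=|\det D\bar r|/g_n$. For almost all $\Theta$ we have $\Lambda\ne0$ on $\mathbb Q^d$, because $\det D\log\bar r(y)$ is a nonzero polynomial in $\Theta$. Suppose that $\Phi\ne\id$ preserves all the distributions. Then $g_t=(g_t\circ\Phi)|\det D\Phi|$, so $\bar r\circ\Phi=\bar r$ and $\Lambda\circ\Phi=\Lambda$. Hence there are $y\in\mathbb Q^d$ and $y'\ne y$ with
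\[
\bar r(y')=\bar r(y),\qquad \Lambda(y')=\Lambda(y)\neq0 .
\]
The parameters for which such a pair exists form a $\sigma$-compact set.

Fix $\Theta$. Changing $\theta_n$ only multiplies the components of $\bar r$ by constants. So the pairs with $y\in\mathbb Q^d$, $\bar r(y')=\bar r(y)$ and $\Lambda(y')\ne0$ do not depend on $\theta_n$. They form a countable set by the inverse function theorem. For each of them with $y'\ne y$, the equality $\Lambda(y')=\Lambda(y)$ prescribes $\theta_n\cdot(\phi(y')-\phi(y))$, which confines $\theta_n$ to a hyperplane. Fubini's theorem concludes.
\cqfd

In the rest of this section $g^0$ satisfies Assumptions 1--3 and $\nu=n-d\ge1$. Let $K^a$ be the closed $a$-neighbourhood of $K$. The maps $h_1^{-1}\circ h_2$ with $h_1,h_2\in\cH$ lie in a class $\cH(s,L')$, which is compact for local $C^1$ convergence. Fix a closed ball $B$ containing the images of $K^6$ under all of them. Constants $c,C>0$ never depend on $N$, $y$, $b$, $h$ or $g$. Put
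\begin{equation}\label{eps}
\gamma=\frac1{2s(d+3)^2},\qquad 0<\epsilon\le\frac{(s-2)\gamma}{2s},
\end{equation}
where $\epsilon$ is small in terms of $d,n,s,q$.

In the next two lemmas $g$ is any $n$-tuple of functions close enough to $g^0$ in $C^k(B)$, with $k=k(\epsilon)$ large. The functions $\sigma$ and $\mu$ are then uniformly bounded and Lipschitz on $B$.

\begin{lemma}\label{lgeo}
(a) For $y\in K^4$ and $0<a\le c$, the ball $B(y,a)$ contains a point where $\sigma\ge ca$.

(b) For $0<a\le a'$, the set $\{y\in K:\sigma\le a,\ \mu\le a'\}$ has volume at most $Ca^{\nu}a'^{\,\nu+2}$.

(c) If the interior of $K$ contains a singular point, then $\int_K\sigma^{-\nu}=\infty$.
\end{lemma}

\paragraph{Proof} By compactness it is enough to work near a point where $Dr^0$ has rank $d-j$. The case $j=0$ is trivial. For $j\ge1$, choose an invertible square block of size $d-j$ and let $S(y)$ be its Schur complement in $Dr(y)$. This is a $(j+\nu-1)\times j$ matrix. Assumption 3 says that $S$ is a submersion at the point, and this remains true nearby, uniformly for $g$ close to $g^0$.

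Block elimination shows that $\sigma$ is comparable to the smallest singular value of $S$. Likewise $\mu$ is comparable to the second smallest if $j\ge2$, and to $1$ if $j=1$.

The image of $B(y,a)$ under $S$ contains a ball of radius $ca$ around $S(y)$. That ball contains the matrix obtained by adding $ca/2$ to every singular value of $S(y)$. This proves (a).

Locally, $S$ sends Lebesgue measure to a measure with bounded density, and this density is bounded below near the image of any given point. Under Lebesgue measure the singular values $x_1\ge\dots\ge x_j$ have density proportional to $\prod_ix_i^{\nu-1}\prod_{i<l}(x_i^2-x_l^2)$, see \cite[Chapter 3]{muir}. On bounded sets this is at most $Cx_j^{\nu-1}x_{j-1}^{\nu+1}$ if $j\ge2$, which gives (b). If $j=1$, the set in (b) has volume $O(a^\nu)$ and is empty unless $a'\ge c$. Finally $x_j^{-\nu}$ is not integrable for this density on any neighbourhood of a matrix of deficient rank, which gives (c).
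\cqfd

The next lemma is the main step. It solves (\ref{dual}) on a curved tube of width $b$ and length $mb$, where
\[
m=m(y,b)=1\vee\frac{\mu_b}{\sigma_b\vee b^{1-\epsilon}} .
\]
This definition implies
\begin{equation}\label{m}
1\le\frac{\mu_b}{m\sigma_b}\le1\vee\frac{b^{1-\epsilon}}{\sigma_b}\le C\sigma_b^{-\epsilon},
\qquad\text{and}\qquad m=1\ \text{ or }\ mb\le b^\epsilon\mu_b .
\end{equation}

\begin{lemma}\label{ltube}
For $y\in K^4$ and $0<b\le c$ there are $C^1$ functions $w,u_1,\dots,u_n$ which satisfy (\ref{dual}) and have the following properties.

(a) The support of $w$ lies in a ball of radius $b$, contained in $B(y,Cb)$, on which $\sigma\ge b$. Moreover $|w|+b|\nabla w|\le Cb^{-d}$, and $\int w\pi=\pi(y)$ for all polynomials $\pi$ of degree less than $s$.

(b) The $u_t$ vanish outside a set $\cT_{y,b}\subset B(y,Cmb)$ which is covered by $Cm$ balls of radius $b$, and
\[
|u_t|+b\|Du_t\|\le\frac{C}{b^dm\sigma_b}.
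\]

(c) Fix $x$, $\bar b>0$ and $\bar m\ge1$. The points $y$ such that $x\in\cT_{y,b}$ for some $b\le\bar b$ with $m(y,b)\le\bar m$ lie in a set of volume $C\bar m\bar b^d$.
\end{lemma}

\paragraph{Proof} \emph{The kernel.} Let $c_0$ be a small constant, fixed below. By Lemma \ref{lgeo}(a) there is $x_0\in B(y,Cb)$ with $\sigma(x_0)\ge b/c_0$. Write $\sigma_0=\sigma(x_0)$ and $\mu_0=\mu(x_0)$. The Lipschitz property gives $\sigma_0\asymp\sigma_b$, $\mu_0\asymp\mu_b$, and $\sigma\ge b$ on $B(x_0,b)$.

Take for $w$ a rescaled smooth bump on $B(x_0,b)$, multiplied by the polynomial of degree less than $s$ which yields the reproducing property. Since $|y-x_0|\le Cb$, we have $|D^jw|\le Cb^{-d-j}$ for $j\le2$. This proves (a).

\emph{The chart.} Let $c_1\ll c_2$ be small constants, independent of $c_0$. Choose $l$ with $2^{-l}\le c_1\mu_0<2^{1-l}$, and let $x_*$ be a point of $2^{-l}\mathbb Z^d$ nearest to $x_0$. Then $\mu$ lies between $\mu_0/2$ and $2\mu_0$ on $B_*=B(x_*,c_2\mu_0)$. Make orthogonal changes of coordinates, depending only on $x_*$, in the source and the target of $r$, so that $Dr(x_*)$ is diagonal with entries $\lambda_i^*=\lambda_i(x_*)$. Define
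\[
z_i=r_i(x)/\lambda_i^*\quad(i<d),\qquad z_d=x_d,\qquad z'=(z_1,\dots,z_{d-1}).
\]
On $B_*$ we have $\|Dz-I\|\le1/2$ and, for $1\le j<k$,
\[
|D^jz|\le C\mu_0^{1-j},\qquad |D^jr_i|\le C\mu_0^{2-j}\quad(i\ge d).
\]
Thus $z$ is a bi-Lipschitz chart. Rescaling by $\mu_0$ shows that its inverse satisfies the first bound, and that the second bound also holds in the variables $z$.

Translate $z$ so that $z(x_0)=0$. At this point $\partial r/\partial z_d$ has length at least $\sigma_0/2$, and its first $d-1$ components vanish. After an orthogonal change of the other components of $r$, which leaves the chart unchanged, the function $J=\partial r_d/\partial z_d$ satisfies
\[
J(0)\ge\sigma_0/2,\qquad |D^jJ|\le C\mu_0^{1-j}.
\]
Put $\ell=2mb$ and $\cT_{y,b}=\{\max_{i<d}|z_i|\le2b,\ |z_d|\le\ell\}$. This set contains $B(x_0,b)$. By (\ref{m}), either $\ell=2b\le2c_0\mu_0$ or $\ell\le Cb^\epsilon\mu_0$, so it fits inside the chart. It has the covering property stated in (b).

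If $x\in\cT_{y,b}$, then $\mu_0\asymp\mu(x)$ and $|x-x_*|\le C\mu(x)$. Given $x$, this leaves boundedly many choices of $(l,x_*)$. In each of these charts, $x_0$ is confined to a box centred at $x$ with sides $4\bar b,\dots,4\bar b,4\bar m\bar b$. Since $|y-x_0|\le C\bar b$, (c) follows.

\emph{A lower bound along the tube.} The function $J$ may change sign on the tube. Let $P(z_d)$ be the Taylor polynomial of $J(0,\cdot)$ at $0$ of degree $j_0=\lceil2/\epsilon\rceil$, and let $M=\max_{[-\ell,\ell]}|P|\ge\sigma_0/2$. On the tube, for $b$ small,
\[
|J-P|\le Cb+C\mu_0(\ell/\mu_0)^{j_0+1}\le C'b\le2C'c_0M ,
\]
with $C'$ independent of $c_0$. Indeed the Taylor remainder is $O(\ell)$ if $m=1$, and $O(b^2)$ otherwise.

Fix a nonzero smooth $\chi\ge0$ supported in $(-1,1)$. All norms on polynomials of degree at most $j_0$ are equivalent, so $\int\chi(z_d/\ell)P^2\,dz_d\ge2c\ell M^2$. For $c_0$ small it follows that
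\[
W(z'):=\int\chi(z_d/\ell)P(z_d)J(z',z_d)\,dz_d\ge c\ell M^2 .
\]
Since $b\le M$ and $b\le\mu_0$, we also have, on the tube and for $j\le2$,
\[
|D^jJ|+|P^{(j)}|\le CMb^{-j},\qquad |D^jW|\le C\ell M^2b^{-j}.
\]

\emph{The solution.} We solve (\ref{dual}) one row at a time. Let $e$ be a unit vector, and write the form $\omega=(w/g_n)\,e\cdot dx$ as $\sum_i\omega_i\,dz_i$. Then $|D^j\omega_i|\le Cb^{-d-j}$ for $j\le2$. Define
\begin{align*}
v_d&=\frac{\chi(z_d/\ell)P(z_d)}{W(z')}\int\omega_d(z',\xi)\,d\xi,\\
v_0&=\int_{-\ell}^{z_d}(\omega_d-v_dJ)(z',\xi)\,d\xi,\\
v_i&=\frac1{\lambda_i^*}\Big(\omega_i-\frac{\partial v_0}{\partial z_i}-v_d\frac{\partial r_d}{\partial z_i}\Big),\qquad 1\le i<d,
\end{align*}
and $v_i=0$ for $i>d$. By the definition of $W$, the integral of $\omega_d-v_dJ$ over $[-\ell,\ell]$ is zero. Hence all these functions vanish outside the tube. Comparing coefficients gives
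\[
\omega=dv_0+\sum_{i=1}^{n-1}v_i\,dr_i .
\]
For $j\le2$ the preceding bounds give, in turn,
\[
|D^jv_d|\le\frac{Cb^{-d-j}}{mM},\qquad |D^j(v_dJ)|\le\frac{Cb^{-d-j}}{m},\qquad |D^jv_0|\le Cb^{1-d-j}.
\]
For $1\le i<d$ and $j\le1$ we deduce $|D^jv_i|\le Cb^{-d-j}\{\mu_0^{-1}+(mM)^{-1}\}$. Since $m\sigma_b\le\mu_b\le C$, every $v_i$, including $v_0$, satisfies the bound in (b).

Undo the orthogonal changes, which only recombines $v_1,\dots,v_{n-1}$. Set $e\cdot u_t=-v_t$ for $t<n$ and $e\cdot u_n=v_0+\sum_{t<n}r_tv_t$. Then
\[
\sum_{t=1}^ng_t\,d(e\cdot u_t)=g_n\Big(dv_0+\sum_{t<n}v_t\,dr_t\Big)=w\,e\cdot dx .
\]
Letting $e$ run over the canonical basis gives (\ref{dual}).
\cqfd

The choices made in this proof can all be made measurably. From now on $g\in\cG$ is the true family of densities, while $\sigma,\mu,m,w,u_t$ are computed from $\widehat g$. Let $U=B(y,C_1mb)$, with $C_1$ so large that $U$ contains the $L^2b$-neighbourhood of $\cT_{y,b}$.

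\begin{lemma}\label{lstep}
Let $\tilde h\in\cH$ and $\widehat g$ be fixed, with $\widehat g$ close to $g^0$ in $C^k(B)$. Let $y\in K^2$ and $b\le c$. Suppose that $|\widehat g-g|\le\Delta$ on $B$ and $|\tilde h-h|\le\Delta$ on $U$, where $\Delta\le b/L$. Then
\begin{equation}\label{bias}
|\E\widehat h_b(y)-h(y)|\le C\Big(b^s+\frac{\Delta^2}{b\sigma_b}\Big).
\end{equation}
If $Nb^d\ge1$, then for all $x>0$
\begin{equation}\label{dev}
\mathbb P\big(|\widehat h_b(y)-\E\widehat h_b(y)|>x\varsigma\big)\le Ce^{-cx},\qquad \varsigma^2=\frac1{Nb^dm\sigma_b^2}.
\end{equation}
\end{lemma}

\paragraph{Proof} Let $\Phi=\tilde h^{-1}\circ h=\id+\delta$, so that $|\delta|\le L\Delta\le b$ on $U$. If $x'=\Phi(x)\in\cT_{y,b}$, then $|x-x'|\le L^2|\Phi(x)-\Phi(x')|=L^2|\delta(x')|$, and so $x\in U$. With $x_\theta=x+\theta\delta(x)$, the average in (\ref{est}) therefore has mean
\[
\sum_t\int_U\{u_t(\Phi(x))-u_t(x)\}g_t(x)\,dx=\int_0^1\!\!\int_U\sum_tg_t(x)Du_t(x_\theta)\,\delta(x)\,dx\,d\theta .
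\]
The integrand vanishes outside the $b$-neighbourhood of the tube, which has volume at most $Cmb^d$. Replacing $g_t(x)$ by $\widehat g_t(x_\theta)$ thus costs $O(\Delta^2/(b\sigma_b))$. By (\ref{dual}) the integrand becomes $w(x_\theta)\delta(x)$. Replacing $w(x_\theta)$ by $w(x)$ costs $O(\Delta^2/b)$. Finally, Taylor's formula gives
\[
\int w\,\delta=\delta(y)+O(b^s),\qquad h(y)=\tilde h(y)+D\tilde h(y)\delta(y)+O(\Delta^2).
\]
This proves (\ref{bias}).

The densities of $Y_t$ and $\Phi(Y_t)$ are bounded on $K^5$. Whatever the dependence, the contribution of one subject is therefore nonzero with probability at most $Cmb^d$. It is bounded by $C/(b^dm\sigma_b)\le CN\varsigma$, and its variance is at most $CN\varsigma^2$. Bernstein's inequality gives (\ref{dev}).
\cqfd

Let $\beta=\beta(y)$ be the solution of $N\beta^{p+1}\mu_\beta=1$. Then
\begin{equation}\label{beta}
cN^{-1/(p+1)}\le\beta\le N^{-1/(p+2)}\le\mu_\beta,\qquad \sup_U\beta\le C(\beta(y)\vee b).
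\end{equation}
Only the last inequality needs an argument. If $\mu(y)\ge C_2b$ with $C_2$ large, and $b$ is small, then (\ref{m}) gives $\mu\ge\mu(y)/2$ on $U$, and hence $\beta\le2\beta(y)$ there. Otherwise $\sup\beta\le N^{-1/(p+2)}\le\mu(y)\vee\beta(y)\le C_2(b\vee\beta(y))$.

We call an event \emph{overwhelming} if its complement has probability $O(N^{-j})$ for every $j$, uniformly over the model.

\begin{lemma}\label{lpilot}
If $\cG$ is small enough, there are estimators $\widehat g$ and $\tilde h\in\cH$ such that, on an overwhelming event,
\[
\|\widehat g-g\|_{C^k(B)}\le N^{-s/p}\qquad\text{and}\qquad|\tilde h-h|\le C(N^\epsilon\beta)^s\ \text{ on }K^1 .
\]
\end{lemma}

\paragraph{Proof} Choose $\tau>0$ with $\tau(k+d)<1/2-s/p$, and then $k'$ with $\tau(k'-k)>1/2$. Let $\cG$ control $k'$ derivatives. Let $\widehat g$ be the kernel estimator with bandwidth $N^{-\tau}$ and a smooth compactly supported kernel of order $k'$. Its bias in $C^k(B)$ is $o(N^{-1/2})$. By Hoeffding's inequality on a fine grid, its fluctuation is at most $N^{-1/2+\tau(k+d)}\log N$ on an overwhelming event. This proves the first claim.

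\emph{Consistency.} For $f\in\cH$ put
\[
\mathcal D(f)=\max_t\sup_\varphi|\E\varphi(f^{-1}(X_t))-\E\varphi(Y_t)|,
\]
where $\varphi$ runs over the $1$-Lipschitz functions vanishing outside $B(0,R)\supset B$. Let $\tilde h_0$ minimize the empirical version of $\mathcal D$ over the compact set $\cH$. The functions $\varphi$ and $\varphi\circ f^{-1}$ are $L$-Lipschitz and supported in a fixed ball. So they have uniform $a$-nets of cardinality $\exp(O(a^{-d}))$. Since $\mathcal D(h)=0$, Hoeffding's inequality gives $\mathcal D(\tilde h_0)=O(N^{-1/(d+3)})$ on an overwhelming event.

Write $\Phi=\tilde h_0^{-1}\circ h=\id+\delta$. Given $\eta_0>0$, we can choose $R$ and $\cG$ so that $|\delta|\le\eta_0$ on $K^5$ on this event, for all large $N$. If not, let $R\to\infty$, shrink $\cG$ to $g^0$, and let $N$ grow fast enough. A subsequence of the offending maps $\Phi$ converges in $\cH(s,L')$. Its limit differs from the identity and preserves every $g_t^0$, which contradicts Assumption 2.

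\emph{A polynomial rate.} In this step only, $r$, $\sigma$ and $w$ are those of the true $g$. The densities of $Y_t$ and $\Phi(Y_t)$ are uniformly Lipschitz and bounded below on $K^5$. Taking $\varphi=(a-|\cdot-x|)_+$, with $a$ proportional to their difference at $x$, shows that they differ by at most $C\mathcal D(\tilde h_0)^{1/(d+2)}$ on $K^4$. The ratio map of the $\Phi(Y_t)$ is $r\circ\Phi^{-1}$. So for large $N$ we get $|r\circ\Phi-r|\le N^{-2s\gamma}$ on $K^3$, and hence
\[
\sigma|\delta|\le|Dr\,\delta|\le N^{-2s\gamma}+C|\delta|^2\qquad\text{on }K^3 .
\]
Suppose that $|\delta|\le\Delta$ on $K^a$, where $2\le a\le3$ and $N^{-s\gamma}\le\Delta\le\eta_0$. Apply Lemma \ref{ltube}(a) with $b=\Delta^{2/3}$. For $y\in K^{a-Cb}$,
\[
|\delta(y)|\le Cb^s+\int|w||\delta|\le C(b^s+\Delta^2/b)\le C\Delta^{4/3}.
\]
These constants do not depend on $R$. Take $\eta_0$ so small that the right side is at most $\Delta/2$ and the successive losses of radius add up to less than $1$. Iterating from $a=3$ and $\Delta=\eta_0$ gives $|\delta|\le N^{-s\gamma}$ on $K^2$.

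\emph{Newton steps.} Put $a_0=N^{-\gamma}$ and $a_{j+1}=a_j^{2s/(s+2)}$. We construct $\tilde h_j\in\cH$ such that, on an overwhelming event,
\begin{equation}\label{ind}
|\tilde h_j-h|\le C(a_j+N^\epsilon\beta)^s\qquad\text{on }K^{1+2^{-j}} .
\end{equation}
The case $j=0$ has just been proved. Given $\tilde h_j$, apply Lemma \ref{lstep} on a new block with $b=b(y)=a_{j+1}+N^\epsilon\beta(y)$, which is at most $2N^{-\gamma}$. The radius of $U$ tends to zero, and by (\ref{beta}) we may take $\Delta=C(a_j+N^\epsilon b)^s$. By (\ref{eps}),
\[
\Delta^2\le C(a_{j+1}^{s+2}+N^{2s\epsilon}b^{2s})\le Cb^{s+2}.
\]
So $\Delta=o(b)$ and the bias is $O(b^s)$. By (\ref{m}) and the definition of $\beta$,
\[
\varsigma^2\le\frac{C}{Nb^{d+1+\epsilon}\mu_b}\le Cb^{2s-\epsilon}(\beta/b)^{p+1}\le CN^{-\epsilon}b^{2s}.
\]
Hence, on an overwhelming event, $|\widehat h_b-h|\le Cb^s$ at all points of a $1/N$-net of $K^{1+2^{-j-1}}$ of cardinality $O(N^d)$.

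Let $\tilde h_{j+1}$ minimize, over $f\in\cH$, the maximum of $|f-\widehat h_b|/b^s$ on the net. Then $|\tilde h_{j+1}-h|\le Cb^s$ on the net. The bound extends to the whole set, because both maps are Lipschitz, $b^s\ge1/N$, and $b$ changes by at most a factor $2$ over a distance $1/N$. This is (\ref{ind}) for $j+1$. Since $s>2$, we have $a_j\le1/N$ after a number of steps which depends only on $s$ and $d$.
\cqfd

\paragraph{Proof of Theorem \ref{test}} The projection does not increase the error and keeps it bounded on $K$. We may therefore condition on $(\widehat g,\tilde h)$ and assume the conclusion of Lemma \ref{lpilot}.

The solution of (\ref{best}) satisfies $cN^{-1/p}\le b\le\beta$, because $b\le\sigma_b\le\mu_b\le C$. Consequently
\[
\sigma_bb^p=\frac1{N\mu_b}\ge\frac1{N\mu_\beta}=\beta^{p+1},\qquad\text{and so}\qquad\sigma_bb^{s+1}\ge\beta^{s+2}.
\]
By (\ref{beta}) we can take $\Delta=C(N^\epsilon\beta(y))^s$ in Lemma \ref{lstep}. By (\ref{eps}), $\Delta^2\le C\beta^{s+2}\le C\sigma_bb^{s+1}$. So $\Delta=o(b)$ and the bias is $O(b^s)$. Also $\varsigma^2=b^{2s}\mu_b/(m\sigma_b)$. From (\ref{dev}) and (\ref{m}) we get
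\[
\E|\widehat h(y)-h(y)|^q\le C(N\sigma_b\mu_b)^{-\alpha}\Big(1\vee\frac{b^{1-\epsilon}}{\sigma_b}\Big)^{q/2}.
\]
At a fixed nonsingular point the last factor is eventually $1$, and the estimated singular values converge to the true ones. This proves (\ref{point}).

In general the right side is at most $CN^{-\alpha}\sigma^{-\alpha-q\epsilon/2}\mu^{-\alpha}$. This proves (\ref{glob}) if $g^0$ has no singular point in $K$. Otherwise apply Lemma \ref{lgeo}(b) to $\widehat g$. Summing over dyadic numbers $a\le a'\le C$,
\[
\int_K\sigma^{-\alpha-q\epsilon/2}\mu^{-\alpha}\le C\sum_{a,a'}a^{\nu-\alpha-q\epsilon/2}\,a'^{\,\nu+2-\alpha}.
\]
The sum is finite when $\nu>\alpha$ and $\epsilon$ is small.
\cqfd

\paragraph{Proof of Theorem \ref{ttest}} Condition again on the preliminary estimators, and consider one window. The solution of (\ref{btest}) satisfies $cb_N\le b\le b_N^{p/(p+4)}$. We can take $\Delta=CN^{s\epsilon-s/(p+2)}$ in Lemma \ref{lstep}. The inequality
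\[
\frac{2s}{p+2}>\frac{2(s+2)}{4s+d}
\]
is equivalent to $s(s-3)>d+2$, which follows from $s\ge4+d/4$. So for small $\epsilon$ and large $N$ we have $\Delta^2\le b^{s+2}$, and the bias is $O(b^s)$. Since $\rho_N=b_N^s$, Lemma \ref{lgeo}(b) and the hypothesis give
\begin{equation}\label{tb}
\int_K|\E\widehat h_b-h|^2\le C\rho_N^2\int_K(\sigma^3\mu)^{-2s/p}\le C\rho_N^2 .
\end{equation}

Let $\Gamma$ be the covariance operator of $\widehat h_b$ on $L^2(K;\R^d)$. Write $u_{t,y}$ and $\cT_y$ for the functions and the tube attached to $(y,b(y))$. Define operators with values in $L^2(\R^d)$ by
\[
(\mathcal U_t\varphi)(x)=\int_K\varphi(y)\cdot D\tilde h(y)u_{t,y}(x)\,dy .
\]
The densities are bounded near $K$. So the Cauchy--Schwarz inequality over the $2n$ terms of a subject gives $0\le\Gamma\le CN^{-1}\sum_t\mathcal U_t^*\mathcal U_t$.

Fix $t$ and partition $K$ into the sets $E=\{a/2<\sigma_b\le a,\ a'/2<\mu_b\le a'\}$, with $a\le a'$ dyadic. Let $\mathcal U_E$ be the restriction of $\mathcal U_t$ to functions supported in $E$. Since $\mathcal U_t\mathcal U_t^*=\sum_E\mathcal U_E\mathcal U_E^*$, the Hilbert--Schmidt norms satisfy
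\[
\|\mathcal U_t^*\mathcal U_t\|_{HS}\le\sum_E\|\mathcal U_E^*\mathcal U_E\|_{HS}.
\]
On each $E$ the quantities $b$ and $m$ are constant up to bounded factors. The kernel of $\mathcal U_E^*\mathcal U_E$ is bounded by $C(b^dma)^{-2}|\cT_y\cap\cT_{y'}|$. By Lemma \ref{ltube}(b) and (c),
\[
|\cT_y\cap\cT_{y'}|\le Cmb^d,\qquad\int_E|\cT_y\cap\cT_{y'}|\,dy'\le C(mb^d)^2 .
\]
Using (\ref{m}) and (\ref{btest}), we obtain
\[
\|\mathcal U_E^*\mathcal U_E\|_{HS}^2\le\frac{C|E|}{b^dma^4}\le\frac{C|E|}{b^da^{3+\epsilon}a'}\le Cb_N^{-d}\,|E|\,a^{-\epsilon}(a^3a')^{-2s/p}.
\]
Now $|E|\le Ca^\nu a'^{\,\nu+2}$. The square roots of these bounds therefore add up to at most $Cb_N^{-d/2}$ if $\nu>6s/p+\epsilon$. The same is true if there is no singular point, since there are then boundedly many sets $E$. Hence
\[
\|\Gamma\|_{HS}\le CN^{-1}b_N^{-d/2}=C\rho_N^2 .
\]

Conditionally, $Z_1$ and $Z_2$ are independent with a common mean $\zeta$. By (\ref{tb}), $\|\zeta-(h-h')\|_{L^2(K)}\le C\rho_N$. Their covariance operators are dominated by twice the sum of those of the two windows, so their Hilbert--Schmidt norms are $O(\rho_N^2)$. It follows that
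\[
\E S_N=\|\zeta\|^2,\qquad\mathrm{Var}\,S_N\le C\rho_N^2(\rho_N^2+\|\zeta\|^2).
\]
Under $H_0$ we have $\|\zeta\|\le C\rho_N$. Under $H_1(A\rho_N)$ with $A$ large we have $\|\zeta\|\ge A\rho_N/2$. Chebyshev's inequality concludes in both cases.
\cqfd

\section{Least favourable alternatives}

The lower bounds hold even when the densities are known and all observations are independent, and we assume this throughout the section. Let $q\ge1$ and $\alpha=qs/p$. With the convention $1/0=\infty$, put
\[
R_N=\inf_{\widehat h}\sup_{h\in\cH}\E\int_K|\widehat h-h|^q,\qquad \mathcal I=\int_K(\sigma^3\mu)^{-2s/p},
\]
where the infimum is over all estimators.

\begin{theorem}\label{tlow}
Let $n\ge1$ and let $g$ satisfy Assumption 1. There is $c>0$ with the following properties.

(a) For every $y\in K$,
\[
\liminf_{N\to\infty}N^\alpha\inf_{\widehat h}\sup_{h\in\cH}\E|\widehat h(y)-h(y)|^q\ge c\{\sigma(y)\mu(y)\}^{-\alpha}.
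\]
Moreover $\liminf_NN^\alpha R_N\ge c\int_K(\sigma\mu)^{-\alpha}$.

(b) If $n\le d-1$, then $R_N\ge c$. If $n=d$, then $R_N\ge cN^{-qs/(2s+d+1)}$.

(c) Let $s>1+d/4$ and $0<A<c\,\mathcal I^{p/(8s+2d)}$. For any sequence of tests of $H_0$ against $H_1(A\rho_N)$, the sum of the two maximal error probabilities has lower limit at least $1/2$.
\end{theorem}

\begin{remark}
The rates of Theorems \ref{test} and \ref{ttest} are therefore minimax, and the factor $\sigma\mu$ in (\ref{point}) is exact up to constants. Suppose that Assumption 3 holds and that the interior of $K$ contains a singular point. By Lemma \ref{lgeo}(c), the rate (\ref{glob}) is then impossible for $n-d\le qs/(2s+d)$, and the rate $\rho_N$ is impossible for $n-d\le6s/(2s+d)$. So both thresholds are sharp, including the case of equality.
\end{remark}

\begin{remark}
Assumption 3 excludes singular points when $n>2d$. For each $n$ with $d+1\le n\le2d$ they occur among Gaussian marginals. Take $g_n$ standard normal and, up to additive constants,
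\[
4\log r=(y_1,\dots,y_{d-1},\,y_d^2,\,y_dy_1,\dots,y_dy_{n-d-1}).
\]
The origin is singular and $Dr$ is transverse there. A singular point thus survives small changes of the means, and almost all such changes give Assumptions 2 and 3.
\end{remark}

The three paragraphs below prove Theorem \ref{tlow}.

\paragraph{Alternatives.} We use elongated vortices which preserve $g_n$. Fix $0<\tau<1$ and a cube $Q\subset K^1$ on which $Dr$ oscillates by at most $\tau$. Put $\bar\sigma=\sigma+\tau$ and $\bar\mu=\mu+\tau$, evaluated at the centre of $Q$, and let now $m=\bar\mu/\bar\sigma$. Take as axes the right singular vectors of $Dr$ at the centre.

Consider a box in $Q$ with sides $b,\dots,b,mb$, and place the origin at its centre. Let $\psi$ be smooth, supported in $(-1/2,1/2)^d$ and equal to $x_{d-1}$ on $[-1/4,1/4]^d$. For a small constant $\kappa$, define
\[
\Psi(x)=\kappa b^{s+1}\psi\Big(\frac{x_1}b,\dots,\frac{x_{d-1}}b,\frac{x_d}{mb}\Big),\qquad
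V=\frac{\partial_{d-1}\Psi\,e_d-\partial_d\Psi\,e_{d-1}}{g_n}.
\]
Let $\Phi^\pm$ be the flow of $V$ at time $\pm1$. Below, $b$ is small and the constants do not depend on $\tau$, $Q$ or $\kappa$.

We have $|D^jV|\le C\kappa b^{s-j}$ for $j\le\lceil s\rceil+1$. Rescaling by $b$ and Gronwall's lemma give the same bounds for $\Phi^\pm-\id$. So for $\kappa$ small, any map made of such vortices on disjoint boxes belongs to $\cH$. On the concentric box four times smaller,
\begin{equation}\label{sep}
|\Phi^\pm-\id|\ge c\kappa b^s .
\end{equation}

Since $\mathrm{div}(g_nV)=0$, the flow preserves $g_n$. For $t<n$ the density of $\Phi^\pm(Y_t)$ is therefore $g_n\cdot(r_t\circ\Phi^\mp)$. On the box,
\[
|Dr\,V|\le C\kappa b^s(\bar\sigma+\bar\mu/m)\le C\kappa b^s\bar\sigma .
\]
The box has volume $mb^d$. So the $\chi^2$ divergences of the laws of the $\Phi^\pm(Y_t)$ from those of the $Y_t$ have a sum bounded by
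\begin{equation}\label{chi}
C\kappa^2b^{2s}\bar\sigma^2\,mb^d=C\kappa^2b^p\bar\sigma\bar\mu .
\end{equation}

\paragraph{Risks.} Take $b=b_Q=(N\bar\sigma\bar\mu)^{-1/p}$. By (\ref{chi}), adding one vortex changes the law of the whole sample by at most $C\kappa^2$ in Kullback--Leibler divergence. For $\kappa$ small, the change in total variation is at most $1/2$. Centre $Q$ and the box at $y$. The two-point inequality \cite[Chapter 2]{tsy} and (\ref{sep}) bound the pointwise risk below by $cb^{qs}$. Letting $N\to\infty$ and then $\tau\to0$ gives the first part of (a).

Now take finitely many disjoint cubes $Q\subset K$ as above. For large $N$, at least half of each can be filled with disjoint boxes. On each box choose between the identity and $\Phi^+$. Applying the two-point inequality box by box (Assouad's lemma) gives
\[
R_N\ge c\sum_Q|Q|b_Q^{qs}\ge cN^{-\alpha}\int_{\bigcup Q}\{(\sigma+2\tau)(\mu+2\tau)\}^{-\alpha}.
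\]
Let $N\to\infty$, then let the cubes exhaust $K$, then let $\tau\to0$. This proves (a).

For (b), choose an open subset of $K$ on which $Dr$ has constant rank $j\le n-1$. By the constant rank theorem there is a smooth chart in which $r$ depends only on the first $j$ coordinates. Build the vortices in this chart, with $g_n$ replaced by the density of $Y_n$ in the chart. The bounds on $V$ are unchanged up to constants.

If $j\le d-2$, then $Dr\,V=0$. A fixed vortex then preserves every $g_t$, and $R_N\ge c$. If $j=d-1$, use boxes whose length $mb$ is a fixed small constant. Then $|Dr\,V|\le C\kappa b^{s+1}$, and (\ref{chi}) is replaced by $C\kappa^2b^{p+1}$. Assouad's lemma with $b=N^{-1/(p+1)}$ proves (b).

\paragraph{Powers.} For any $\mathcal I'<\mathcal I$ we can choose $\tau$ and disjoint cubes $Q\subset K$ so that $\mathcal I_0:=\sum_Q|Q|(\bar\sigma^3\bar\mu)^{-2s/p}>\mathcal I'$. Fill at least half of each cube with boxes of width
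\[
b_Q=(N^2\mathcal I_0)^{-1/(4s+d)}(\bar\sigma^3\bar\mu)^{-1/p}.
\]
Keep $h'=\id$. Under the null take $h=\id$. Under the alternative let $h=\Phi^{\xi_j}$ on box $j$, where the $\xi_j$ are independent uniform signs. By (\ref{sep}),
\[
\|h-h'\|_{L^2(K)}^2\ge c\kappa^2\sum_Q|Q|b_Q^{2s}=c\kappa^2\rho_N^2\,\mathcal I_0^{p/(4s+d)} .
\]

We use the second moment method of Ingster \cite{is}. The density of $X_t$ with respect to $g_t$ has the form $1+\sum_j(\xi_jf_{t,j}+\bar f_{t,j})$. Both $f_{t,j}$ and $\bar f_{t,j}$ are supported in box $j$ and have mean zero under $g_t$. Regard $f_j$ and $\bar f_j$ as elements of $\bigoplus_tL^2(g_t)$. Then $\chi_j=\|f_j\|^2+\|\bar f_j\|^2$ is bounded by (\ref{chi}). A second order expansion along the flow gives
\[
|\bar f_{t,j}|\le C\sup|D(Dr\,V)V|\le Cb_Q^{2s-1}.
\]

Let $\mathcal L$ be the likelihood ratio of the mixture to the null, and let $\xi'$ be an independent copy of $\xi$. The inequality $1+x\le e^x$ and Hoeffding's lemma yield
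\begin{align*}
\E_0\mathcal L^2&\le\E\exp\Big(N\sum_j\langle\xi_jf_j+\bar f_j,\ \xi_j'f_j+\bar f_j\rangle\Big)\\
&\le\exp\Big(N\sum_j\|\bar f_j\|^2+CN^2\sum_j\chi_j^2\Big).
\end{align*}
The first term in the exponent is $O(Nb_N^{4s-2})$, which tends to zero because $s>1+d/4$. The cube $Q$ contains at most $|Q|/(mb_Q^d)$ boxes, so the second term is at most
\[
C\kappa^4N^2\sum_Q|Q|\,b_Q^{4s+d}\bar\sigma^3\bar\mu=C\kappa^4 .
\]
For $\kappa$ small and $N$ large we get $\E_0\mathcal L^2\le2$. The total variation distance between the mixture and the null is then at most $1/2$, which proves (c).
\cqfd

\section{Concluding remarks}

For multivariate panels, variation of the marginal distributions over time can take the place of monotonicity. With $d+1$ generic dates, an arbitrary smooth invertible link is estimated in $L^2$ at the same rate as from noisy pairs, and no smaller number of dates achieves this. The singularities of the likelihood ratios weigh more heavily on testing. In their presence, one or two further dates are needed to reach the regression rate.

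Several questions are not settled here. Below the thresholds we show that the regression rates fail, but we do not find the rates which replace them. In particular we do not claim that the bound for $n=d$ is attained. The upper bounds require $s>2$ for estimation, $s\ge4+d/4$ for testing, and densities $g_t$ with many more derivatives than the link. Finally, the procedures use the knowledge of $s$, $L$ and constants attached to $\cG$, and the preliminary estimator involves a minimization over $\cH$. An adaptive and computationally efficient version would be useful for applications.

\end{document}
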